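# A Quasi-Polynomial Dichotomy for Structural Decompositions with Global Constraints over Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded hypertree width makes constraint satisfaction problems (CSPs) tractable when the constraints are tables, but not when they are arbitrary global constraints. Thorstensen showed that tractability survives when partial assignments can be checked and the constraints have few solutions where they overlap. He asked whether these conditions can be refined into a dichotomy.

We prove such a dichotomy for quasi-polynomial time. It covers every catalogue over a fixed finite domain whose constraints can individually be made domain consistent in polynomial time. The deciding quantity is a Vapnik–Chervonenkis-type dimension that disregards the parts of the domain with a Taylor polymorphism. Instances of size $N$, generalized hypertree width $k$ and dimension $d$ can be solved in time $2^{O(k(d+1)\log^3N)}$. Conversely, a constraint of dimension $d$ lets us express 3-SAT on $kd$ variables at width $k+O(1)$.

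Hence, if the dimension is polylogarithmic, then bounded hypertree, fractional hypertree or submodular width gives quasi-polynomial time. Otherwise this fails at some constant width, assuming that, for some $\varepsilon>0$ and all large $m$, 3-SAT on $m$ variables needs circuits of size $2^{m^\varepsilon}$. For catalogues defined by a regular language, the second case is NP-hard and no assumption is needed.

## 1 Introduction

Constraint solvers rely on global constraints, which are given by an algorithm and a short description instead of a list of tuples. Such a constraint is often easy on its own, and the difficulty comes from the way constraints overlap. For tables, overlap can be controlled by bounding the hypertree width [11], the fractional hypertree width [13] or, for fixed-parameter tractability, the submodular width [17]. For global constraints, problems can be NP-hard at width one.

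Thorstensen [18] asked which global constraints still benefit from structural restrictions. He proved that two conditions together suffice: partial assignments can be checked for extendability, and intersections are *sparse*, meaning that they have polynomially many solutions. He left open whether a refinement of these conditions yields a dichotomy. Cohen et al. [7] gave another sufficient condition, based on counting equivalence classes of solutions. Chen and Grohe [6] and Green and Jefferson [12] instead fix a representation and vary the structure.

Counting solutions cannot give the whole answer, since linear equations have many solutions and are easy on every hypergraph. Bulatov [4] and Zhuk [19, 20] proved that, unless P = NP, a language of tables is tractable on all hypergraphs exactly when it has a Taylor polymorphism. Gong et al. [10] extend the Boolean case, and some others, to constraints given by automata. Ganian et al. [8] combine tractable languages with treewidth, using separators of bounded size. These results do not say for which catalogues bounded hypertree width helps.

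In this paper we answer that question, up to quasi-polynomial time, for all catalogues over a fixed finite domain that have polynomial-time domain consistency algorithms. We define the *dimension* of a constraint as the largest number of its variables that range independently over a common non-Taylor subalgebra. Polylogarithmic dimension is sufficient. Under a subexponential circuit lower bound for 3-SAT it is also necessary (Theorem 5). The positive side includes catalogues that are NP-hard without structural restrictions and have exponentially many solutions on their intersections.

The algorithm replaces a short list of solutions by a short list of *boxes*, inside each of which the problem has a Taylor polymorphism. A box may hold exponentially many assignments, so we cannot tabulate it. We treat each subproblem as a global constraint on its boundary, as in [18], and combine subproblems by a version of Zhuk's algorithm that never lists tuples.

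We do not classify polynomial time. Section 7 explains why the dimension alone cannot do so.

## 2 Preliminaries

### 2.1 Global Constraints

We use the framework of [18], with all variables ranging over a fixed finite set $D$.

**Definition 1 (Constraints and instances).** A *global constraint* $e[\delta]$ consists of a polynomial-time algorithm $e$ and a description $\delta$. Together they determine which assignments to its *scope* are allowed, and we identify the constraint with this set. We assume that $|\delta|$ is at least 2 and at least the arity.

A *catalogue* $\Gamma$ is a set of global constraints. An *instance* $P$ over $\Gamma$ is a list of members of $\Gamma$, each applied to a tuple of variables. Its size, including the descriptions, is denoted by $N$, and its set of solutions by $\mathsf{sol}(P)$.

We write $\pi_X$ for projection onto a set $X$ of variables. The instance $\mathsf{pj}_X(P)$ is obtained by projecting every constraint whose scope meets $X$ onto its variables in $X$. The *intersection variables* $\mathsf{iv}(\delta)$ of a constraint are those it shares with other constraints.

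**Definition 2 (Domain checking).** A *box* on $X$ is a product $\prod_{x\in X}B_x$ of sets of values, called its *sides*. A *domain check* asks whether a constraint allows some assignment in a given box. A catalogue *allows domain checking* if one polynomial-time algorithm answers all such questions for its constraints.

This is equivalent to having a polynomial-time propagator that enforces domain consistency. For $|D|=2$ it coincides with the partial assignment checking of [18]. If $\Gamma$ contains all unary constraints, then a domain check is itself an instance of width one.

**Example 1 (Optional variables).** Let $D=\{0,1,\circ\}$, where $\circ$ means "absent". Fix a function $t$ with $1\le t(n)\le n$, computable in time polynomial in $n$. For a Horn formula $\varphi$ on $n$ variables, the constraint $\mathrm{Opt}[\varphi]$ requires that the set of present variables is a model of $\varphi$, and that at most $t(n)$ variables equal 1.

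Let $\Gamma_t$ consist of these constraints, the three singleton unary constraints, and the table $\{100,010,001\}$. The table makes the CSP over $\Gamma_t$ NP-hard. To answer a domain check for $\mathrm{Opt}[\varphi]$, compute the least model compatible with the box and count the present variables whose side lacks 0.

### 2.2 Structural Restrictions

The hypergraph of an instance has the scopes as its hyperedges. A *tree decomposition* is a tree of vertex sets, called bags, such that each hyperedge lies in a bag and the bags containing any given vertex form a subtree. We have $\mathsf{ghw}(H)\le k$ if $H$ has a tree decomposition in which each bag is covered by $k$ hyperedges. Throughout, $k\ge1$.

Fractional hypertree width and submodular width satisfy $\mathsf{subw}\le\mathsf{fhw}\le\mathsf{ghw}$ [17]. We need only one consequence of $\mathsf{subw}(H)\le k$, which is immediate from its definition:

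> (∗) For every nonnegative weighting of the vertices under which each hyperedge has weight at most 1, some tree decomposition has all bags of weight at most $k$.

A repeated variable in a scope can be replaced by a fresh variable and an equality constraint. This preserves both $\mathsf{ghw}\le k$ and (∗), since the enlarged scope can be attached as a leaf bag. Deleting vertices also preserves both. Our algorithms therefore assume that scopes have no repetitions.

The first bound below is standard. The second follows the fractional separator approach of Marx [17] and Korchemna et al. [15].

**Lemma 1.** *Let $H$ have $n\ge2$ vertices, each in some hyperedge, and let $U$ be a nonempty set of vertices. There is a set of hyperedges, with union $X$, such that each component of $H-X$ contains at most $2|U|/3$ vertices of $U$. If $\mathsf{ghw}(H)\le k$, then $k$ hyperedges suffice. Under (∗), $O(k\log^3n)$ suffice.*

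*Proof.* Call $S$ *balanced* if each component of $H-S$ contains at most $|U|/2$ vertices of $U$. Every tree decomposition has a balanced bag, which gives the first bound.

For the second we may assume $|U|\ge2$. By (∗) and the minimax theorem, there is a random balanced set $S$ whose expected weight is at most $k$ under every weighting in (∗). Put $\ell(v)=\Pr[v\in S]+1/n$. Linear programming duality gives hyperedge weights $\gamma\ge0$, of total at most $k+1$, with $\sum_{h\ni v}\gamma(h)\ge\ell(v)$ for all $v$.

Join vertices $u,v$ that share a hyperedge by an edge of length $\ell(u)+\ell(v)$, and take shortest-path distances, truncated at 1. This metric has a random partition into clusters of diameter at most $1/4$ that splits any given ball of radius $r$ with probability $O(r\log n)$ [2].

Let $Y$ be a cluster with at least two vertices, and fix $u\in Y$. Each $v\in Y$ is connected to $u$ in $H-S$ with probability at least $3/4$. Hence $|Y\cap U|\le2|U|/3$, and this also holds for singleton clusters. Let $Z$ consist of the vertices $v$ that have a neighbour $u$ in another cluster with $\ell(u)\le\ell(v)$. Every component of $H-Z$ lies in one cluster.

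For each power of two $r$, let $V_r=\{v:r/2<\ell(v)\le r\}$. Only $O(\log n)$ of these sets are nonempty. A hyperedge $h$ can meet $Z\cap V_r$ only if the ball of radius $4r$ around a fixed vertex of $h\cap V_r$ is split. Give $h$ weight $2\gamma(h)/r$ for every $r$ such that it meets $Z\cap V_r$. This is a fractional cover of $Z$ of expected weight $O(k\log^2n)$. Rounding it to a cover loses a factor $O(\log n)$. ∎

### 2.3 Polymorphisms

A *polymorphism* of $\Gamma$ is an operation on $D$ that, applied coordinatewise, preserves all its constraints. An operation $f$ is *idempotent* if $f(x,\dots,x)=x$. Given an algebra, a relation or instance is *invariant* if it is preserved by the operations of that algebra.

**Definition 3 (Algebra of a catalogue).** Choose a unary polymorphism $\eta$ of $\Gamma$ whose image $A$ is as small as possible. Replacing $\eta$ by a power, we may assume that it is the identity on $A$. The algebra $\mathbf A_\Gamma$ has universe $A$. Its operations are the restrictions to $A$ of those polymorphisms that take values in $A$ and are idempotent on $A$.

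Applying $\eta$ shows that every satisfiable instance has a solution with values in $A$. Restricted to $A$, all constraints of $\Gamma$ are invariant under $\mathbf A_\Gamma$.

A *weak near-unanimity operation* (WNU) is an idempotent operation $w$, of arity at least 3, for which $w(x,\dots,x,y,x,\dots,x)$ does not depend on the position of $y$. It is *special* if
$$w(x,\dots,x,w(x,\dots,x,y))=w(x,\dots,x,y).$$
A finite idempotent algebra is *Taylor* if it has a WNU term operation. Finite products of Taylor algebras are Taylor. We use the following standard facts.

**Lemma 2 ([5, 16]).** *Let $\mathbf A$ be a finite idempotent algebra.*

1. *There is a term $w$ that is a special WNU on every Taylor subalgebra of $\mathbf A$.*
2. *Every non-Taylor subalgebra has disjoint nonempty subsets $B_0,B_1$ such that, for every $S\subseteq\{0,1\}^r$, the relation $\widetilde S=\bigcup_{s\in S}B_{s_1}\times\dots\times B_{s_r}$ is invariant.*

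## 3 Properties of Constraints with Low Dimension

Fix a finite idempotent algebra $\mathbf A$. Implicit constants may depend on it.

**Definition 4 (Dimension).** A set $\Theta$ of assignments *shatters* a set $J$ of variables if $B^J\subseteq\pi_J(\Theta)$ for some non-Taylor subalgebra $B$ of $\mathbf A$. The *dimension* of a constraint is the largest size of a set it shatters.

The *intersection dimension* of an instance $P$ is the largest size of a set $J$ that is contained in some $\mathsf{iv}(\delta)$ and is shattered by $\mathsf{sol}(\mathsf{pj}_J(P))$. In both cases the value is 0 if there is no such set.

A catalogue $\Gamma$ has *polylogarithmic dimension* if, for some $c$, every $e[\delta]\in\Gamma$ has dimension at most $c\log^c|\delta|$ with respect to $\mathbf A_\Gamma$.

The intersection dimension is at most the largest dimension of a constraint. A non-Taylor subalgebra has at least two elements, so the sparse intersections of [18] have dimension $O(\log N)$. If $\mathbf A$ is Taylor, all dimensions are zero.

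**Example 2.** The catalogue $\Gamma_t$ contains all singletons, so $A=D$. Let $f(x,y)$ be $\circ$ if $y=\circ$, and $x$ otherwise. This is a polymorphism of $\Gamma_t$, and it is a semilattice operation on $\{0,\circ\}$ and on $\{1,\circ\}$. Every non-Taylor subalgebra therefore contains both 0 and 1. The ternary table shows that $\{0,1\}$ is such a subalgebra.

It follows that $\mathrm{Opt}[\varphi]$ has dimension at most $t(n)$. For the empty formula it has dimension exactly $t(n)$, while it has at least $2^n$ solutions.

A *Taylor box* is a box whose sides are Taylor subalgebras. We now show that low dimension yields a small cover by Taylor boxes. The proof adapts the disambiguation argument of Alon et al. [1]; covers by lists are also studied in [14].

**Lemma 3.** *Let $P$ be an invariant instance of intersection dimension at most $d$, and let $X\subseteq\mathsf{iv}(\delta)$ for one of its constraints. Then $\mathsf{sol}(\mathsf{pj}_X(P))$ is covered by $2^{O(d\log^2N)}$ Taylor boxes. They can be found with $2^{O(d\log^2N)}N^{O(1)}$ steps and domain checks.*

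*Proof.* Let $q=|A|$ and $n=|X|$. Call an assignment $\rho$ to $Y\subseteq X$ *consistent* if it solves $\mathsf{pj}_Y(P)$. This can be tested by domain checks, and it is preserved under restriction. Call a nonempty set $F\subseteq A$ *hard* if it generates a non-Taylor subalgebra. By idempotence, hard sets have at least two elements.

For hard $F$, let $\mathcal J_F(\rho)$ consist of the sets $J\subseteq X$, disjoint from the variables of $\rho$, such that $\rho\cup\tau$ is consistent for every $\tau\in F^J$. This family is closed under subsets, can only shrink when $\rho$ is extended, and contains $\emptyset$ when $\rho$ is consistent.

Its members have size at most $d$. Indeed, for such a $J$ the invariant relation $\mathsf{sol}(\mathsf{pj}_J(P))$ contains $F^J$. By idempotence we can enlarge one coordinate at a time from $F$ to the subalgebra $B$ that it generates, so the relation contains $B^J$. In particular, $|\mathcal J_F(\rho)|\le(n+1)^d$.

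Let $\rho$ be consistent and let $x\in X$ be unassigned. Write $\mathcal J=\mathcal J_F(\rho)$, let $\mathcal J'$ consist of its members that avoid $x$, and put $\mathcal J_a=\mathcal J_F(\rho\cup\{x\mapsto a\})\subseteq\mathcal J'$. Then $|\mathcal J|=|\mathcal J'|+|\bigcap_{a\in F}\mathcal J_a|$, and so
$$\sum_{a\in F}|\mathcal J_a|\le(|F|-1)|\mathcal J'|+\Big|\bigcap_{a\in F}\mathcal J_a\Big|\le(|F|-1)|\mathcal J|. \tag{1}$$
Let $E(\rho,x)$ be the set of values $a$ such that
$$|\mathcal J_F(\rho\cup\{x\mapsto a\})|>(1-1/q)\,|\mathcal J_F(\rho)|\quad\text{for every hard }F.$$
By (1), this set contains no hard set. It is therefore empty or generates a Taylor subalgebra.

Now take $\theta\in\mathsf{sol}(\mathsf{pj}_X(P))$. Start with $\rho$ empty and scan $X$ in a fixed order.

- If $\theta(x)\in E(\rho,x)$, let the side at $x$ be the subalgebra generated by $E(\rho,x)$.
- Otherwise let the side be $\{\theta(x)\}$, and add $x\mapsto\theta(x)$ to $\rho$.

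This produces a Taylor box containing $\theta$. Each addition multiplies one of the at most $2^q$ numbers $|\mathcal J_F(\rho)|$ by at most $1-1/q$. None of these numbers increases or falls below 1. Hence there are at most $s=2^qqd\ln(n+1)$ additions.

The final $\rho$ determines the box, because the scan can be replayed from it. So it suffices to list the boxes determined by the at most $(qn+1)^s$ consistent assignments to at most $s$ variables. Each family $\mathcal J_F(\rho)$ can be listed, in order of size, in time $N^{O(d+1)}$. Doing this for the empty assignment also gives a suitable value of $d$. ∎

## 4 Solving Instances inside a Taylor Box

The algorithms of [4, 19, 20] assume that constraints are tables. We need a version that uses only domain checks, and we derive it here from Zhuk's theorems. The use of subdirectly irreducible domains and their quotients follows Bulatov [4].

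In this section each variable $x$ has its own domain $D_x$. This is a finite algebra whose only operation is a special WNU $w$, of a fixed arity $m$. All constraints are invariant under $w$.

### 4.1 Results of Zhuk

We recall the terminology of [20].

A relation is *subdirect* if it projects onto the whole domain of each of its variables. A *weakening* of an instance $I$ is an instance in which each constraint is implied by a single constraint of $I$ and has its scope inside the scope of that constraint.

An instance is *cycle-consistent* if its constraints are subdirect and the following holds. For every closed walk $x_0,C_1,x_1,\dots,C_l,x_l=x_0$ in its hypergraph and every $b\in D_{x_0}$, there are values $b=b_0,b_1,\dots,b_l=b$ such that each $C_i$ allows $x_{i-1}=b_{i-1}$ together with $x_i=b_i$.

The *value graph* joins $(x,b)$ to $(y,c)$ if some constraint on both variables allows $x=b$ together with $y=c$. An instance is *linked* if, for each variable $x$ occurring in it, all pairs $(x,b)$ lie in one component of this graph. It is *fragmented* if its hypergraph is disconnected.

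We call $I$ *irreducible* if every weakening that is neither linked nor fragmented has a subdirect solution set. Zhuk requires this only of projections, so our condition implies his. Cycle-consistency and irreducibility both pass to weakenings.

A subalgebra $B$ of $D_x$ is *binary absorbing* if $f(B,D_x)\cup f(D_x,B)\subseteq B$ for some binary term $f$. We call a domain *reduced* if it has no proper nonempty binary absorbing subalgebra, no proper nonempty centre, and no nontrivial polynomially complete quotient. The last two notions are defined in [20] and enter only through Theorem 1.

An algebra is *linear* if it is isomorphic to a product of groups $\mathbb Z_p$, for primes $p$ dividing $m-1$, with $w=x_1+\dots+x_m$. Its nonempty subalgebras are the cosets. Let $\lambda_x$ be the least congruence of $D_x$ with a linear quotient, and put $L=\prod_xD_x/\lambda_x$. Each $a\in L$ determines a box $[a]$ whose sides are congruence classes.

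An instance is *crucial* in $[a]$ if it has no solution there, no constraint has a dummy variable, and replacing any one constraint by all strictly weaker ones creates a solution in $[a]$. Every instance with no solution in $[a]$ has a crucial weakening. A crucial instance is not fragmented.

An *expanded covering* of $I$ is an instance on copies of the variables of $I$, with constraints of two kinds:

- constraints on copies of distinct variables, which weaken a constraint of $I$ when the copies are replaced by their originals;
- constraints on copies of one variable, which allow all constant tuples.

For a constraint $C$, let $\mathrm{Con}(C,x)$ consist of the pairs of values for $x$ that are both allowed with some common assignment to the other variables. We say that $C$ is *stable* under a congruence $\sigma$ at $x$ if changing the value of $x$ within its $\sigma$-class preserves membership in $C$.

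Finally, a congruence $\sigma$ of $D_x$ is *perfect linear* if two conditions hold. First, among the subalgebras of $D_x^2$ that are stable under $\sigma$ and properly contain it, there is a least one, $\sigma^*$. Second, for some prime $p$ there is a subalgebra $\zeta\le D_x\times D_x\times\mathbb Z_p$ that projects onto $\sigma^*$ and satisfies
$$z=0\iff(b,b')\in\sigma\qquad\text{for all }(b,b',z)\in\zeta .$$

**Theorem 1 (Zhuk [20]).** *Let $I$ be cycle-consistent and irreducible.*

1. *If some domain is not reduced, then some domain can be replaced by a proper subalgebra without changing satisfiability. The choice depends only on the domain algebras. If $D_x$ is reduced and $|D_x|>1$, then $\lambda_x$ has more than one class.*
2. *Suppose that all domains are reduced and that $I$ is linked and crucial in $[a]$. Suppose also that every constraint, restricted to $[a]$, is subdirect in $[a]$. Then $I$ has an expanded covering $\Upsilon$ such that:*
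   - *either $\Upsilon=I$, or the solution set of $\Upsilon$ is not subdirect;*
   - *for each constraint $C$ of $\Upsilon$ and each of its variables $y$, $\mathrm{Con}(C,y)$ is a perfect linear congruence under which $C$ is stable at $y$.*

Part 1 collects the theorems that justify the domain reductions in Zhuk's algorithm. Part 2 is [20, Theorem 9.6], combined with the fact that all congruences $\mathrm{Con}(C,y)$ of a cycle-consistent, linked and "connected" instance are perfect linear [20, Section 8]. See also [21, Sections 3.2–3.3].

### 4.2 An Algorithm That Uses Only Domain Checks

**Theorem 2.** *Fix $m$ and $q$. Instances as above, with domains of size at most $q$, can be decided with polynomially many steps and domain checks. The polynomial is in the number of variables plus the total arity. Every side of every box checked is closed under $w$.*

*Proof.* We use induction on $q$, the case $q=1$ being trivial. Call an instance *small* if all its domains have fewer than $q$ elements. There are finitely many possible domains up to isomorphism, so their algebraic data can be built into the algorithm.

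We will restrict domains to subalgebras, take projections and quotients, and compose coordinates of constraints with invariant binary relations. Each operation preserves invariance. It also turns a check with $w$-closed sides on the new constraint into one such check on the old constraint.

**Strands.** Let $I$ be cycle-consistent. Consider the pairs $(x,\sigma)$ in which $\sigma$ is a congruence of $D_x$ with more than one class. Join $(x,\sigma)$ to $(y,\tau)$ if some constraint induces a bijection between $D_x/\sigma$ and $D_y/\tau$. A *strand* is the set of variables appearing in one component of this graph.

For a strand $X$, choosing a class at one pair determines a class at every other pair of the component. Thus $\mathsf{pj}_X(I)$ can be solved through at most $q$ small instances, even after its domains are restricted to subalgebras.

We claim that a weakening $I'$ of $I$ that is neither linked nor fragmented has all its variables in one strand. By subdirectness, each component of the value graph of $I'$ meets the domain of every variable of $I'$. There are at least two components, so they induce on each such $D_x$ an equivalence $\sigma_x$ with more than one class.

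Each closed walk at $x$ defines an invariant binary relation, which is reflexive by cycle-consistency. A suitable concatenation of such walks therefore defines $\sigma_x$, so $\sigma_x$ is a congruence. Every constraint of $I'$ induces bijections between these quotients. The constraint of $I$ that implies it is subdirect, so it induces the same bijections. This proves the claim.

**Preparation.** Apply the following steps to the input $I$. Restart after every change, and reject if a constraint or domain becomes empty.

1. Suppose that $|D_x|=q$ and that the congruences of $D_x$ other than equality intersect to equality. Replace $x$, in every scope, by one variable for each of the corresponding quotients. This preserves satisfiability, since $D_x$ embeds in their product.
2. Compute the unary and binary projections of the constraints and run path consistency on them. This either shrinks a domain to a subalgebra or shows that $I$ is cycle-consistent [20].
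3. For each strand $X$, shrink the domains to the values that occur in solutions of $\mathsf{pj}_X(I)$. If nothing changes, $I$ is irreducible by the claim.
4. Let $\mu_x$ be the least congruence other than equality if $|D_x|=q$, and equality otherwise. It exists by step 1. For any instance $J$, let $J^\mu$ be obtained by closing all constraints under changes of values within $\mu_x$-classes. Solving $J^\mu$, even with domains restricted to subalgebras, amounts to solving a small instance on the quotients. Shrink the domains to the values that occur in solutions of $I^\mu$.
5. If some domain is not reduced, apply Theorem 1(1).

Each variable is split at most once, and all other changes shrink domains, so this takes polynomial time. At the end $I$ is cycle-consistent and irreducible, its domains are reduced, and $I^\mu$ has a subdirect solution set.

For an instance $J$ on these variables, let $G(J)$ be the set of $a\in L$ such that $J$ has a solution in $[a]$. This is a homomorphic image of the solution set, so it is empty or a coset. By Theorem 1(1), all sides of $[a]$ have fewer than $q$ elements, so we can test membership in $G(J)$. It remains to compute $G(I)$.

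**A relaxation.** Call $x$ *perfect* if $|D_x|=q$ and equality is a perfect linear congruence of $D_x$. Let $I_1$ be obtained by closing the constraints of $I$ under $\mu_x$ at the perfect variables only. We claim that
$$G(I_1)=G(I_1^\mu)\ \cap\bigcap_{C\in I_1}G(\{C\})\ \cap\bigcap_{X\text{ a strand of }I_1}G(\mathsf{pj}_X(I_1)). \tag{2}$$

The inclusion from left to right is clear. Suppose that $a$ belongs to the right side but not to the left, and let $I^*$ be a weakening of $I_1$ that is crucial in $[a]$. If $I^*$ were not linked, it would be implied by $\mathsf{pj}_X(I_1)$ for a strand $X$, and so would have a solution in $[a]$. Hence it is linked.

We check the remaining hypothesis of Theorem 1(2). Let $C$ be a constraint of $I^*$ and $x$ one of its variables. Then $C$ is subdirect and meets $[a]$. For $b\in D_x$, reduce the tuples of $C$ with $x=b$ modulo the congruences $\lambda_y$. The result is a coset $\Lambda_b$ of some subgroup $W_b$, and
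$$\Lambda_{b_1}+\dots+\Lambda_{b_m}\subseteq\Lambda_{w(b_1,\dots,b_m)} .$$
It follows that a largest subgroup $W$ among the $W_b$ contains all the others. It also follows that $\{b:W_b=W\}$ is a binary absorbing subalgebra, with term $w(x,y,\dots,y)$. Since $D_x$ is reduced, all $W_b$ equal $W$.

The map $b\mapsto\Lambda_b$ is then a homomorphism into a linear algebra, so it is constant on $\lambda_x$-classes. Thus every value in the side of $[a]$ at $x$ occurs in a tuple of $C$ inside $[a]$, as required.

Take $\Upsilon$ from Theorem 1(2), applied to $I^*$. Let $C$ be one of its constraints of the first kind, and let $y$ be a variable of $C$ that is a copy of $x$, where $|D_x|=q$. If $\mathrm{Con}(C,y)$ were equality, then $x$ would be perfect. The constraint of $I_1$ that implies $C$ would then be subdirect and stable under $\mu_x$ at $x$. This forces $\mathrm{Con}(C,y)\supseteq\mu_x$, a contradiction.

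So $\mathrm{Con}(C,y)$ is not equality. It therefore contains $\mu_x$, and $C$ is stable under $\mu_x$ at $y$. Consequently every solution of $I_1^\mu$ gives a solution of $\Upsilon$, by assigning to each copy the value of its original. If $\Upsilon=I^*$, this contradicts $a\in G(I_1^\mu)$. Otherwise it contradicts the subdirectness of the solution set of $I_1^\mu=I^\mu$. This proves (2).

For each set on the right of (2), we can test whether it has a point with a prescribed initial segment of coordinates. These tests find a point $a$ if there is one. For each coordinate and each value, they also find a point that agrees with $a$ before that coordinate and takes that value there, whenever one exists. The differences between these points and $a$ generate the underlying subgroup. Linear algebra now gives $G(I_1)$.

**Undoing the relaxation.** Let $x$ be perfect, with associated $\zeta$ and $p$, and let $T$ be the least subalgebra of $D_x^2$ that properly contains equality. Then $T$ is reflexive, symmetric and contained in $\mu_x$, so its $q$-fold composition is $\mu_x$. We can therefore pass from $I$ to $I_1$ in polynomially many steps $J\to J'$, each of which composes one coordinate $x$ of one constraint $C$ with the corresponding $T$.

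We traverse these steps backwards, computing $G(J)$ from $G(J')$. If $G(J')$ is empty, so is $G(J)$. Otherwise let $Q$ consist of the pairs $(a,z)\in L\times\mathbb Z_p$ for which there are a solution $\theta\in[a]$ of $J'$ and a value $b'$ such that

- $(\theta(x),b',z)\in\zeta$, and
- changing $\theta(x)$ to $b'$ satisfies $C$.

The set $Q$ is a coset that projects onto $G(J')$, and $G(J)=\{a:(a,0)\in Q\}$. Hence $G(J)$ is empty or has index 1 or $p$ in $G(J')$.

Write $G(J')=a_0+\langle u_1,\dots,u_r\rangle$. If $G(J)$ is nonempty, it contains $a_0$ or a point $a_0+ju_i$ with $0<j<p$. Membership tests find such a point $a$. If every $a+u_i$ lies in $G(J)$, then $G(J)=G(J')$. Otherwise choose a generator $u$ with $a+u\notin G(J)$. For each $i$, find $0\le j_i<p$ with $a+u_i-j_iu\in G(J)$. The elements $u_i-j_iu$ and $pu$ generate the subgroup underlying $G(J)$.

We obtain $G(I)$ after polynomially many calls on small instances of linear size, and accept if it is nonempty. ∎

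## 5 Subproblem Decompositions

We now combine the covers of Section 3 with Theorem 2. The point is that a subproblem defines an invariant relation on its boundary. Once the boundary is confined to a Taylor box, Theorem 2 can treat that relation as a constraint, whatever values the subproblem uses internally.

**Theorem 3.** *Fix a finite idempotent algebra $\mathbf A$. An invariant instance $P$ of size $N$, intersection dimension at most $d$ and generalized hypertree width at most $k$ can be decided with*
$$2^{O(k(d+1)\log^3N)}$$
*steps and domain checks. If $k$ bounds only the submodular width, the same holds with $\log^6N$ in place of $\log^3N$. The algorithm is deterministic and need not be given a decomposition.*

*Proof.* Reject if some constraint is empty. Otherwise project every constraint onto its intersection variables, and discard those that have none. This preserves satisfiability and the bounds on dimension and width. Let $V$ be the set of remaining variables, and let $w$ be the term from Lemma 2(1).

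For $U\subseteq V$, let $P_U$ consist of the constraints whose scopes meet $U$. Let $\partial U$ be the set of variables of $P_U$ outside $U$, and define the invariant relation
$$F_U=\pi_{\partial U}(\mathsf{sol}(P_U)).$$
Call a box *admissible* if each side is a $w$-closed subset of a Taylor subalgebra. The following procedure decides whether $F_U$ meets an admissible box $\beta$ on $\partial U$.

**Algorithm 1: Check$(U,\beta)$**

1. If $\beta$ has an empty side, return no. If $U=\emptyset$, return yes.
2. By exhaustive search, find a smallest set of scopes whose union $X$ has the separation property of Lemma 1. Put $S=X\cap U$. Let $U_1,\dots,U_r$ be the components of the hypergraph induced on $U\setminus S$.
3. Partition $S$ into parts, one inside each chosen scope. Apply Lemma 3 to each part and to $P$. Let $\mathcal B$ consist of all products of one box for each part.
4. For each $\gamma\in\mathcal B$, form an instance on $S\cup\partial U$ whose domains are the sides of $\gamma$ and $\beta$. Its constraints are $F_{U_1},\dots,F_{U_r}$ and the constraints of $P_U$ with scope inside $S\cup\partial U$, all restricted to these domains. Solve it by Theorem 2, answering checks on $F_{U_j}$ by calling Check$(U_j,\cdot)$.
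5. Return yes exactly when one of these instances is satisfiable.

We prove correctness by induction on $|U|$. We have $\partial U_j\subseteq S\cup\partial U$. Each constraint of $P_U$ either has its scope inside $S\cup\partial U$ or belongs to exactly one $P_{U_j}$. Extensions to different sets $U_j$ are therefore independent. So the instance in step 4 is satisfiable exactly when $P_U$ has a solution that lies in $\gamma$ on $S$ and in $\beta$ on $\partial U$.

Every constraint of $P$ that meets $S$ belongs to $P_U$. A solution of $P_U$, restricted to a part $Y$ of $S$, thus solves $\mathsf{pj}_Y(P)$. It follows that its restriction to $S$ lies in some $\gamma\in\mathcal B$.

In step 4, $w$ is a special WNU on every domain and preserves every constraint, so Theorem 2 applies. Its checks have $w$-closed sides inside those domains, and hence are admissible. They are answered correctly by induction. This proves correctness, and Check on $V$, with the box on no variables, decides $P$.

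Suppose that step 2 always chooses at most $k'$ scopes. Then $|\mathcal B|\le2^{O(k'd\log^2N)}$. Each call performs $2^{O(k'(d+1)\log^2N)}$ steps and makes at most that many recursive calls. Since $|U_j|\le2|U|/3$, the depth is $O(\log N)$. By Lemma 1 we may take $k'=k$ for generalized hypertree width, and $k'=O(k\log^3N)$ for submodular width. ∎

## 6 The Dichotomy

The product $kd$ in Theorem 3 reflects the number of Boolean choices that an instance can encode. The reduction below uses only constraints of the given catalogue. Its gadgets come from the standard algebraic theory of the CSP [3, 5, 9].

**Theorem 4.** *For every catalogue $\Gamma$ over a finite domain there is a constant $k_0$ with the following property. Suppose we are given $k\ge1$, a constraint $e[\delta]\in\Gamma$, a set $J$ of $d$ of its variables, and a non-Taylor subalgebra $B$ of $\mathbf A_\Gamma$ with $B^J\subseteq\pi_J(e[\delta])$. Then 3-SAT on $kd$ variables reduces, in time polynomial in $k|\delta|$, to instances over $\Gamma$ of generalized hypertree width at most $k+k_0$.*

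*Proof.* We take a formula to be a nonempty set of clauses, each on three distinct variables. Choose $B_0,B_1\subseteq B$ by Lemma 2(2), and let $\bar a$ be a tuple listing the elements of $A$. For each clause relation $S\subseteq\{0,1\}^3$, let $S^+$ be the closure of
$$\{(\bar a,t):t\in\widetilde S\}$$
under all polymorphisms of $\Gamma$.

By [3, 9], $S^+$ is the projection of the solution set of a finite instance over $\Gamma$ and equality. No two coordinates of $S^+$ are identically equal, so the equalities can be removed by substituting for auxiliary variables. Call the result the *gadget* for $S$. Only finitely many gadgets arise for a fixed $\Gamma$.

Take $k$ disjoint copies of $e[\delta]$, and identify the variables of the formula with the variables in the copies of $J$. Add a tuple $\bar z$ of $|A|$ new variables. For each clause $S(y_1,y_2,y_3)$, place the gadget for $S$ on $(\bar z,y_1,y_2,y_3)$, with fresh auxiliary variables.

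This instance has a star-shaped tree decomposition. Its central bag contains the $k$ scopes and $\bar z$, and each gadget forms a leaf bag of constant size. Ignoring variables that occur in no scope, the width is at most $k+k_0$.

Suppose the formula is satisfiable. Put $\bar z=\bar a$, and give each formula variable a value in $B_0$ or $B_1$ according to its truth value. This assignment extends to every gadget. It extends to every copy of $e[\delta]$ because $B^J\subseteq\pi_J(e[\delta])$.

Conversely, let $\theta$ be a solution. By the definition of $S^+$, we have $\theta(\bar z)=g(\bar a)$ for a unary polymorphism $g$. The minimality of $A$ implies that $\eta g$ permutes $A$, say with order $j$. Applying $(\eta g)^{j-1}\eta$ to $\theta$ gives a solution with values in $A$ and with $\bar z=\bar a$.

Let $\bar y$ be the values that this solution gives to the variables of a clause $S$. Then
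$$(\bar a,\bar y)=f\big((\bar a,t_1),\dots,(\bar a,t_l)\big)$$
for a polymorphism $f$ and tuples $t_i\in\widetilde S$. The first coordinates show that $f$ is idempotent on $A$, so $\eta f$ restricts to an operation of $\mathbf A_\Gamma$. Hence $\bar y=\eta f(t_1,\dots,t_l)\in\widetilde S$. Declaring a variable true when its value lies in $B_1$ therefore satisfies every clause. ∎

An arbitrary catalogue may have constraints of large dimension only at a few sizes, and they may be hard to find. We therefore need a hypothesis that is non-uniform and holds at all large sizes. The bound it asks for is far smaller than that of the Exponential Time Hypothesis.

**Hypothesis H.** There is an $\varepsilon>0$ such that, for all sufficiently large $m$, every circuit deciding 3-SAT on $m$ variables has size at least $2^{m^\varepsilon}$.

**Theorem 5 (Dichotomy).** *Let $\Gamma$ be a catalogue over a fixed finite domain that allows domain checking.*

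1. *If $\Gamma$ has polylogarithmic dimension, then for every fixed $k$ the instances over $\Gamma$ of submodular width at most $k$ can be solved in time $2^{(\log N)^{O(1)}}$. The same then holds for fractional and generalized hypertree width.*
2. *Otherwise, assuming Hypothesis H, there is a constant $k$ such that the instances over $\Gamma$ of generalized hypertree width at most $k$ cannot be solved in time $2^{(\log N)^{O(1)}}$. The same then holds for fractional hypertree width and submodular width.*

*Proof.* For part 1, restrict all variables to $A$ and remove repetitions from scopes. The equality constraints this introduces have dimension at most one. Now apply Theorem 3 with $\mathbf A_\Gamma$.

For part 2, take $k=k_0+1$ and suppose that there is a quasi-polynomial algorithm. For every $c$, some constraint $e[\delta]\in\Gamma$ has dimension $m>c\log^c|\delta|$. In particular $m>c$ and $\log|\delta|<m^{1/c}$.

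Build this constraint and its shattered set into the reduction of Theorem 4, and compose the reduction with the algorithm. We obtain a circuit for 3-SAT on $m$ variables of size at most
$$2^{\,b\log^b|\delta|}\le2^{\,b\,m^{b/c}},$$
where $b$ does not depend on $c$. For large $c$ this contradicts Hypothesis H. ∎

To illustrate the theorem, return to Examples 1 and 2. Under Hypothesis H, every fixed width bound gives quasi-polynomial time for $\Gamma_t$ exactly when $t$ is polylogarithmic. For every $t$, however, the unrestricted problem is NP-hard and some constraints have at least $2^n$ solutions. Neither the language dichotomy nor sparse intersections detects this threshold.

For the catalogues defined by automata in [10], no hypothesis is needed. Given a regular language $\mathcal L\subseteq D^*$, let $\Gamma_{\mathcal L}$ consist of the constraints $\mathcal L\cap D^n$, each described by writing $n$ in unary.

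**Corollary 1.** *For every regular language $\mathcal L$, at least one of the following holds.*

1. *For every fixed $k$, instances over $\Gamma_{\mathcal L}$ of generalized hypertree width at most $k$ can be solved in time $2^{O(\log^3N)}$.*
2. *For some fixed $k$, solving these instances is NP-hard.*

*Proof.* Domain checks can be answered by dynamic programming over an automaton for $\mathcal L$.

For a non-Taylor subalgebra $B$, consider the characteristic words of the sets $J\subseteq\{1,\dots,n\}$ with $B^J\subseteq\pi_J(\mathcal L\cap D^n)$. The condition says that every assignment of values from $B$ to the marked positions extends to a word of $\mathcal L$. This is expressible in monadic second-order logic, so these words form a regular language.

If the number of ones in these words is bounded for every $B$, then the dimension is bounded and Theorem 3 applies. Otherwise, for some $B$, an accepting run of an automaton for this language has a loop that reads a one. Repeating the loop $m$ times produces, in polynomial time, a constraint of size $O(m)$ with a shattered set of size at least $m$. Theorem 4 then gives a polynomial-time reduction from 3-SAT. ∎

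## 7 Summary

For catalogues over a fixed finite domain that allow domain checking, we have determined, under Hypothesis H, when bounded width yields quasi-polynomial time. The criterion is polylogarithmic dimension, and it is the same for generalized hypertree, fractional hypertree and submodular width. It refines the condition of [18] by asking for few Taylor boxes in place of few solutions.

The corresponding question for polynomial time remains open, and it needs a finer measure. Boolean tables have logarithmic dimension and are tractable at bounded hypertree width. The Boolean constraint that selects one variable from each of $\log n$ blocks also has logarithmic dimension. Together with clauses, it expresses the search for a clique of size $\log n$ at width one, and this has no polynomial-time algorithm under the Exponential Time Hypothesis. A first step would be to decide whether constant dimension and constant width always give polynomial time.
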